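# ADEQUACY, KUIPER METRICS AND THE COUNTING OF WEAK MODES

Claude

*Autonomous unpublished manuscript*

Davies and Kovac (2004) bound the modality of a density from below by the smallest modality of a distribution under which the data look like a typical sample. We ask whether this principle loses information. Let a density have $k$ modes, each surviving the removal of mass $\varepsilon$, and be otherwise arbitrary. For samples of size $n$, Kuiper metrics certify almost all of these modes if $kn\varepsilon^2\to\infty$. If $kn\varepsilon^2\to0$, no criterion based on the transformed data $F(x_1),\ldots,F(x_n)$ can guarantee a positive fraction of them. The threshold for confidence bounds in general is lower. For $k\le n/(\log n)^3$ we construct a bound which certifies almost all the modes if $kn\varepsilon^2\log k\to\infty$, and we show that this condition is of the right order.

**1. Contents.** Section 1.1 states the counting problem, and Section 1.2 describes the bounds which arise from criteria of adequacy. Section 2 explains where the difficulties lie. In Section 3 we show that Kuiper metrics are optimal in order among all such criteria. Section 4 constructs a bound of a different kind which improves on every one of them. Section 5 gives the matching lower bound and collects the asymptotic results. The proofs are in Section 6.

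1.1. *The counting problem.* All models have Lebesgue densities. Intervals are bounded and of the form $(a,b]$, and $I<I'$ means that $I$ lies to the left of $I'$. We write $|I|$ for length and $\bar f(I)=F(I)/|I|$.

For $\varepsilon\ge0$ let $M_\varepsilon(F)$ be the supremum of those $k$ for which there are intervals $I_1<\cdots<I_{2k-1}$ such that

$$\lambda_1>\lambda_2<\lambda_3>\cdots<\lambda_{2k-1},\qquad \lambda_i=\frac{F(I_i)+(-1)^i\varepsilon}{|I_i|}.\tag{1.1}$$

We call the odd intervals peaks and the even ones troughs. Then $M(F)=M_0(F)$ is the number of modes, and $M_\varepsilon(F)$ is the number left when mass $\varepsilon$ is taken from each peak and added to each trough. It is nonincreasing in $\varepsilon$ and finite for $\varepsilon>0$.

This is the scale on which the taut string measures peaks. The interior extreme intervals of the string through the Kolmogorov tube of radius $\varepsilon/2$ about $F$ satisfy (1.1); see Section 3.2 of Davies and Kovac (2004). Conversely, every distribution in this tube has at least $M_\varepsilon(F)$ modes.

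Fix $\alpha\in(1/2,1)$. A statistic $L$ of an i.i.d. sample of size $n$, possibly randomized, is an *honest* bound if

$$\mathbb P_F(L\le M(F))\ge\alpha\qquad\text{for every }F.$$

PROBLEM 1.1 (Counting problem). How small can $\varepsilon$ be if an honest bound is to be almost $k$ on all of $\mathcal F(k,\varepsilon)=\{F:M_\varepsilon(F)\ge k\}$?

Nothing is assumed about the positions, widths or heights of the modes, or about smoothness.

1.2. *Criteria of adequacy.* Davies and Kovac (2004) call $G$ adequate for the data $\mathbf x_n$ if $G(\mathbf x_n)=(G(x_1),\ldots,G(x_n))$ resembles a uniform sample. Accordingly, a *criterion of adequacy* is a Borel set $\mathcal A\subset[0,1]^n$ of Lebesgue measure at least $\alpha$. We call $L$ *pivotal* if, for some such $\mathcal A$,

$$L(\mathbf x_n)\le M(G)\qquad\text{whenever }G(\mathbf x_n)\in\mathcal A .\tag{1.2}$$

Pivotal bounds are honest. They include the exact solutions of the Kolmogorov, Kuiper, modified Kuiper and cell occupancy problems of Davies and Kovac, when the thresholds have joint level $\alpha$. The bound of Dümbgen and Walther (2008) is pivotal by their Proposition 2.1.

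PROBLEM 1.2. Which criteria of adequacy are best for counting modes, and is anything lost by using one at all?

Table 1 summarizes the answers.

TABLE 1
*Conditions under which $k$ modes of strength $\varepsilon$ are counted*

| Bound | Condition | Order is optimal among |
|---|---|---|
| Multiscale tests (known, modes of equal size) | $kn\varepsilon^2\gg\log k$ | |
| Kuiper metrics (Section 3) | $kn\varepsilon^2\gg1$ | pivotal bounds |
| $L^*$ (Section 4) | $kn\varepsilon^2\gg1/\log k$ | honest bounds |

1.3. *Previous work.* Lower confidence bounds for modality go back to Donoho (1988); see also Hengartner and Stark (1995). Dümbgen and Walther (2008) and Li, Munk, Sieling and Walther (2020) use multiscale tests. These locate the modes as well as counting them, and their guarantees carry the factor $\log k$ shown in Table 1. Henneuse (2024) recovers the exact number of modes under separation conditions. Bauer, Munk, Sieling and Wardetzky (2017) study the radii at which the taut string loses modes.

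The closest result known to us is that of Carpentier and Verzelen (2019) on the number of nonzero coordinates of a Gaussian mean vector. They show that coordinates of order $(\log k)^{-1/2}$ can be counted, using the Fourier method of Jin (2008). They also remark that minimizing a detection statistic over the hypothesis falls short of this rate. A similar logarithm occurs in the estimation of support size [Valiant and Valiant (2011), Wu and Yang (2019)]. In those problems the target is a sum over given coordinates, which the number of modes is not.

We use the Fourier method, and our lower bound uses the moment matching of Lepski, Nemirovski and Spokoiny (1999). Three further devices are borrowed:

(i) the coupling behind Theorem 3.2 is modelled on Marton (1986);

(ii) intervals are reduced to dyadic cells as in Diakonikolas, Kane and Nikishkin (2015);

(iii) a search is replaced by a polynomial of low degree as in Nisan and Szegedy (1994) and Beals, Buhrman, Cleve, Mosca and de Wolf (2001).

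**2. The difficulties of the counting problem.** This section is only motivation. A mode which occupies mass $1/k$ has signal-to-noise ratio about $s=\varepsilon\sqrt{kn}$. If $s$ is small, the observations near such a mode can be coupled with uniform ones, with failure probability of order $s$. A distribution which repairs only the failures has about $sk$ modes, and it transforms the data into an *exactly* uniform sample. No criterion of adequacy can object to it.

An honest bound need not respect this distribution, because it was chosen after seeing the data. We shall estimate without bias the outcome probabilities of local tests which are far more accurate than the data permit. The price is a variance of order $\exp(C/s^2)$. This can be averaged out over $k$ modes if $s^2\log k$ is large.

The main obstacle is that a mode may be visible on any scale, or on many. Tests on different scales must therefore be combined without counting a mode twice. The variance is exponential in the number of tests which are multiplied together, so the combination must be a polynomial of low degree.

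**3. Kuiper metrics and pivotal bounds.** The Kuiper metric of order $\kappa$ is

$$d^\kappa_{\mathrm{KU}}(F,G)=\sup_{I_1<\cdots<I_\kappa}\sum_{j=1}^\kappa|F(I_j)-G(I_j)|.$$

Let $E_n$ denote the empirical distribution of the data. The following result is an easy consequence of standard inequalities.

THEOREM 3.1. *There is a constant $C_\alpha$ such that the inequalities*

$$d^\kappa_{\mathrm{KU}}(E_n,G)\le C_\alpha\sqrt{\kappa/n},\qquad\kappa=1,2,\ldots,\tag{3.1}$$

*form a criterion of adequacy. Let $L_{\mathrm{KU}}$ be the smallest modality of a $G$ satisfying them. For every $F$, with probability at least $\alpha$,*

$$M_\varepsilon(F)-\frac{4C_\alpha^2}{n\varepsilon^2}\le L_{\mathrm{KU}}\le M(F)\qquad\text{for all }\varepsilon>0.$$

For a single $\varepsilon$ the proof uses only the order $\kappa=\lceil4C_\alpha^2/(n\varepsilon^2)\rceil$. It therefore applies also to the solution of the $\kappa$-Kuiper problem of Davies and Kovac. The appropriate order is the number of modes one is prepared to miss.

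No other criterion, however elaborate, does essentially better.

THEOREM 3.2. *Let $k\ge2$ and $0<\varepsilon\le1/(5k)$. There is an $F\in\mathcal F(k,\varepsilon)$ such that for all $n$, all pivotal bounds $L$ and all $t>0$,*

$$\mathbb P_F(L>1+tk)\le1-\alpha+5\varepsilon\sqrt{kn}/t .$$

**4. A bound which is not pivotal.** From now on $C$ and $c$ denote positive absolute constants which may change from line to line.

THEOREM 4.1. *There are absolute constants $K$, $C$ and $\kappa_0$ with the following property. For all integers $n\ge2$ and $\kappa$ with $\kappa_0\le\kappa\le n/(\log n)^3$, put*

$$\varepsilon=K(\kappa n\log\kappa)^{-1/2}.$$

*There is a randomized statistic $L_\kappa$ such that for every $F$,*

$$\mathbb P_F\Big(M_\varepsilon(F)-C\sqrt{\kappa M_\varepsilon(F)}\le L_\kappa\le M(F)\Big)\ge1-\frac{C}{(\log\kappa)^2}.$$

Let $L^*$ be the largest of $1$ and the $L_\kappa$ with $\kappa=2^r\le n/(\log n)^3$ and $r\ge r_0$. The error probabilities are summable in $r$, so $L^*$ is honest for a suitable $r_0=r_0(\alpha)$. It does not depend on $k$ or $\varepsilon$.

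The rest of this section constructs $L_\kappa$. We choose $K$ large and then $\kappa_0$ large. The generic constants depend on neither.

4.1. *Cells and comparisons.* Put $b=2^{1/25}$ and $\mu_j=2^{-j}/\kappa$. The range of $\kappa$ ensures that $K(\log n)/n\le\varepsilon\le1/\kappa$. Define $m$ by $\varepsilon/16<\mu_m\le\varepsilon/8$.

Among the first $n'=\lfloor n/2\rfloor$ observations, let $z_i$ be the order statistic of rank $1+\lfloor i(n'-1)\mu_m\rfloor$, for $0\le i\le\kappa2^m$. The intervals $(z_{i-1},z_i]$ are the *cells of level $m$*. Repeated merging in pairs gives $\kappa2^j$ cells of level $j$ for each $0\le j\le m$.

The grid is *good* if each cell of level $j$ has $F$-mass in $[\mu_j/2,2\mu_j]$, for all $j$, and each of the two uncovered tails has mass at most $2\mu_m$. It suffices to check the tails and level $m$. Their masses are distributed as uniform order statistics, and $n'\mu_m\ge K(\log n)/40$. Chernoff's inequality therefore shows that the grid is good with probability at least $1-1/n$. We condition on a good grid for the rest of the section.

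A *comparison* is a triple $w=(D,D',\sigma)$, where the cell $D'$ begins at the right endpoint of the cell $D$, and $\sigma=\pm1$. We use the following terms.

- Its *centre* is the common endpoint, and its *support* is $D\cup D'$.
- Its *level* is the larger of the levels of $D$ and $D'$.
- Its *type* consists of the two levels, in order, and the sign $\sigma$.

There are $2(2j+1)$ types of level $j$. A cell of level $i$ contains the supports of at most $2^{j-i}$ comparisons of each such type, and there are at most $\kappa2^j$ of each in all.

Write $w\prec w'$ if the support of $w$ lies to the left of the centre of $w'$, and the support of $w'$ lies to the right of the centre of $w$. This relation is transitive, and it orders each type totally. For a set $\mathcal S$ of comparisons, let $A(\mathcal S)$ be the largest number of sign changes along a $\prec$-increasing sequence in $\mathcal S$, with $A(\varnothing)=0$. Adding or removing one comparison changes $A$ by at most $2$.

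Write $\mu(D)=\mu_j$ for a cell of level $j$, and define

$$g_w=\frac\sigma\zeta\Big(\frac{1_{D'}}{|D'|}-\frac{1_D}{|D|}\Big),\qquad\zeta=\max\Big\{\frac{\mu(D)}{|D|},\frac{\mu(D')}{|D'|}\Big\},\qquad\theta_w=\int g_w\,dF.$$

If $w$ has level $j$, then

$$|g_w|\le1/\mu_j,\qquad\int g_w^2\,dF\le4/\mu_j.\tag{4.1}$$

Call $w$ *true* if $\theta_w>0$, and *strong* if

$$\theta_w\ge\tau_j:=\frac{b-1}{1000}\,\frac{\varepsilon b^{-j}}{\mu_j}.$$

Note that $\tau_j\le1/4$ and $\tau_{j-1}\le2\tau_j/3$.

LEMMA 4.1. $A(\text{true comparisons})\le2M(F)$ *and* $A(\text{strong comparisons})\ge2M_\varepsilon(F)-6\kappa$.

4.2. *Marks.* Divide each type into two classes by taking alternate members. Within a class the supports are disjoint. From the unused observations, give each class of level $j$ its own Poisson sample of mean size $n_j=c_1nb^{-j}$, where $c_1$ is fixed by $\sum_{j\ge0}4(2j+1)n_j=n/4$.

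The observations run out with probability at most $e^{-cn}$, and in that case we put $L_\kappa=1$. Up to this error we may assume an unlimited supply. Let $\Pi_w$ be the part of the sample for the class of $w$ which falls in the support of $w$. The $\Pi_w$ are independent Poisson processes.

Put $J=\lceil\frac43\log_2\log\kappa\rceil$. For a comparison of level $j>J$ we use an ordinary test: $Y_w=1$ if $\sum_{x\in\Pi_w}g_w(x)>n_j\tau_j/2$, and $Y_w=0$ otherwise.

For $j\le J$, let $\xi$ have density proportional to $(\sin(x/52)/x)^{52}$. Its characteristic function $\psi$ is real and vanishes outside $[-1,1]$. Put

$$Z_w(u)=e^{-\mathrm iub^j/2}\prod_{x\in\Pi_w}\Big(1+\frac{\mathrm iub^jg_w(x)}{n_j\tau_j}\Big),\qquad Y_w=\frac12+\frac1\pi\int_0^1\psi(u)\operatorname{Im}Z_w(u)\,\frac{du}u .$$

These $Y_w$ need not lie in $[0,1]$, but their means $p_w=\mathbb EY_w$ do.

For the analysis only, we introduce independent *marks* $B_w\in\{0,1\}$. Above level $J$ we put $B_w=Y_w$. On the other levels $B_w$ is an unobserved Bernoulli variable with mean $p_w$. We call $w$ *marked* if $B_w=1$. An *error* is a comparison which is marked but not true, or strong but not marked.

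LEMMA 4.2. *For $w$ of level $j\le J$ we have $p_w\in[0,1]$ and*

$$4\operatorname{Var}Y_w\le e^{v_j},\qquad v_j=CK^{-2}2^{-4j/5}\log\kappa.$$

*The expected number of errors is at most $C\kappa$ on the levels $j\le J$, and at most $C\kappa/(\log\kappa)^2$ on the levels $j>J$.*

4.3. *Counting by polynomials.* Let $A$ be the value of $A(\cdot)$ for the marked comparisons, and $A_W$ its value for those supported in the cell $W$. If $W$ has level $i<m$ and is the union of the cells $W'$ and $W''$ of level $i+1$, put

$$T_W=(A_W-A_{W'}-A_{W''})\,1\{A_W<2^i\},\qquad T=\sum_WT_W .$$

LEMMA 4.3. $T_W\in\{0,1,2\}$ *and* $A-2\kappa-8\sqrt{\kappa A}\le T\le A$.

If $W$ has level at least $J$, then $T_W$ depends only on observed marks, and we put $P_W=T_W$. For the other cells we use the next lemma.

LEMMA 4.4. *Fix the marks above level $J$, and let $W$ have level $i<J$. There is a multilinear polynomial $P_W$, in the remaining marks supported in $W$, such that:*

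(a) *for all values of these marks, $0\le P_W\le2$ and $|P_W-T_W|\le C4^{-i}$;*

(b) *each monomial contains at most $d_j=\lceil C(j+1)^32^{2j/3}\rceil$ variables of level $j$.*

Substituting the $Y_w$ for the marks, we define

$$\hat T=\sum_WP_W(Y),\qquad L_\kappa=\max\{1,\lfloor\hat T/2-C_1\kappa\rfloor\},$$

where $C_1$ is a sufficiently large absolute constant.

**5. Asymptotics on test beds.** The logarithm in Theorem 4.1 is all that can be gained.

THEOREM 5.1. *There are absolute constants $c$ and $C$ with the following property. Let $k\ge2$, $k\log k\le n$ and $0<\varepsilon\sqrt{kn\log k}\le c$. For every honest bound $L$ and every $t>0$,*

$$\inf_{F\in\mathcal F(k,\varepsilon)}\mathbb P_F(L>1+tk)\le1-\alpha+C(1+1/t)\,\varepsilon\sqrt{kn\log k}+1/k .$$

Now let $k$ and $\varepsilon>0$ depend on $n$. A sequence of bounds *counts* $\mathcal F(k,\varepsilon)$ if

$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal F(k,\varepsilon)}\mathbb P_F(L\ge\gamma k)\ge\alpha\qquad\text{for every }\gamma<1 .$$

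It *fails* if the corresponding $\limsup$ is at most $1-\alpha$ for every $\gamma>0$.

THEOREM 5.2. *Let $k\to\infty$ with $k\le n/(\log n)^3$.*

(a) *If $kn\varepsilon^2\to\infty$, then $L_{\mathrm{KU}}$ counts $\mathcal F(k,\varepsilon)$.*

(b) *If $kn\varepsilon^2\to0$, then every sequence of pivotal bounds fails.*

(c) *If $kn\varepsilon^2\log k\to\infty$, then $L^*$ counts $\mathcal F(k,\varepsilon)$, with probability tending to one.*

(d) *If $kn\varepsilon^2\log k\to0$, then every sequence of honest bounds fails.*

Thus the use of a criterion of adequacy costs a factor of order $\log k$ in sample size. Between the two thresholds there are test beds on which $L^*$ correctly certifies $(1-o(1))k$ modes, although a data-dependent distribution with $o(k)$ modes makes the data exactly uniform.

The constants in Section 4 are very large, and $L^*$ is not proposed for data analysis. We do not determine the threshold for honest bounds when $k$ exceeds $n/(\log n)^3$.

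**6. Proofs.** We use two elementary facts.

(F1) If $r<k$ terms of a sequence $\lambda_1>\lambda_2<\cdots<\lambda_{2k-1}$ are forbidden, there is a subsequence of the same form which avoids them and has at least $k-r$ peaks. Its peaks and troughs were peaks and troughs of the original sequence. To see this, remove the forbidden terms one at a time, each together with its less extreme neighbour, or with its only neighbour at an end.

(F2) Suppose a density vanishes outside $[0,1]$ and is monotone on each of $p$ intervals which partition $[0,1]$. Then it has at most $p$ modes. Indeed, choose in each peak a point where the density is at least its average, and in each trough a point where it is at most its average. The peak points lie in $[0,1]$, and no two lie in the same interval of monotonicity.

6.1. *Proof of Theorem* 3.1. A class of sets of Vapnik–Chervonenkis dimension $V$ satisfies $\mathbb E\sup_S|E_n(S)-F(S)|\le C\sqrt{V/n}$ [Devroye and Lugosi (2001), Chapters 3 and 4]. Unions of $\kappa$ intervals have $V=2\kappa$. Separating positive and negative terms gives $\mathbb E\,d^\kappa_{\mathrm{KU}}(E_n,F)\le C\sqrt{\kappa/n}$.

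Changing one observation changes this distance by at most $2/n$. By the bounded differences inequality, it exceeds its mean by $a\sqrt{\kappa/n}$ with probability at most $e^{-a^2\kappa/2}$. For large $a$ the sum over $\kappa$ is at most $1-\alpha$. Since the distances depend only on $F(\mathbf x_n)$, this proves the first statement.

Suppose that both $F$ and $G$ satisfy (3.1), and let $\kappa=\lceil4C_\alpha^2/(n\varepsilon^2)\rceil$. Then $d^\kappa_{\mathrm{KU}}(F,G)\le\kappa\varepsilon$. Hence at most $\kappa-1$ of the intervals in (1.1) have $|F(I_i)-G(I_i)|>\varepsilon$. On the others, $G(I_i)/|I_i|$ is at least $\lambda_i$ for a peak and at most $\lambda_i$ for a trough. By (F1), $M(G)\ge M_\varepsilon(F)-(\kappa-1)$. $\square$

6.2. *Proof of Theorem* 3.2. For positive $\beta_1,\ldots,\beta_k$, define a distribution function on $[0,1]$ by

$$G_\beta\Big(\frac{i-1+v}k\Big)=\frac{i-1+v^{\beta_i}}k,\qquad0\le v\le1,\quad1\le i\le k .$$

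Let $F=G_\beta$ with every $\beta_i$ equal to $1+a$, where $a=5k\varepsilon\le1$. The right half of each of the $k$ blocks has mass exceeding $1/(2k)$ by $(1-2^{-a})/(2k)\ge a/(4k)>\varepsilon$. The left half falls short by the same amount. Hence $F\in\mathcal F(k,\varepsilon)$.

The block labels of the observations are independent and uniform. Condition on them, and let block $i$ contain $m_i$ observations, with relative positions $V_{il}$. The $-\log V_{il}$ are independent exponential variables with rate $1+a$. Their sum $S_i$ is gamma with shape $m_i$ and rate $1+a$, and it is independent of the ratios $-\log V_{il}/S_i$.

The Kullback–Leibler divergence of the gamma law with shape $m_i$ and rate $1$ from the law of $S_i$ is $m_i(a-\log(1+a))\le m_ia^2/2$. By Pinsker's inequality we can construct $S_i'$, with shape $m_i$ and rate $1$, such that

$$\mathbb P(S_i'\ne S_i)\le a\sqrt{m_i}/2 .$$

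We do this using only $S_i$ and independent randomization.

Put $\beta_i=S_i'/S_i$, or $\beta_i=1$ if $m_i=0$, and let $G=G_\beta$. The variables $-\log V_{il}^{\beta_i}$ have sum $S_i'$ and the same ratios as before. They are therefore independent standard exponential variables. It follows that $G(X_1),\ldots,G(X_n)$ are independent and uniform on $[0,1]$. By (1.2), $L\le M(G)$ with probability at least $\alpha$.

Let $N$ be the number of blocks with $\beta_i\ne1$. The density of $G$ is monotone on each of these and equals $1$ on the other blocks. So $M(G)\le2N+1$ by (F2). Finally,

$$2\,\mathbb EN\le a\,\mathbb E\sum_i\sqrt{m_i}\le a\sqrt{kn}=5k\varepsilon\sqrt{kn},$$

and Markov's inequality completes the proof. $\square$

6.3. *Proof of Lemma* 4.1. Let $w_1\prec\cdots\prec w_p$ be true comparisons with alternating signs, where $w_i=(D_i,D_i',\sigma_i)$. Both $D_i'$ and $D_{i+1}$ lie between the centres of $w_i$ and $w_{i+1}$. Let $H_i$ be the one with the larger value of $\sigma_i\bar f$, and put $H_0=D_1$ and $H_p=D_p'$.

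Then $H_0<\cdots<H_p$ and $\sigma_i(\bar f(H_i)-\bar f(H_{i-1}))>0$ for each $i$. Dropping at most the two end intervals gives a family as in (1.1) with $\varepsilon=0$. Thus $p-1\le2M(F)-1$, which proves the first claim.

For the second claim we may assume that $k=M_\varepsilon(F)>3\kappa$. Take intervals as in (1.1). All $\lambda_i$ are positive, and

$$(-1)^{i-1}\big(F(I_i)-\lambda_i|I_i|\big)=\varepsilon.$$

*Step 1: rounding to the grid.* Each peak has mass greater than $\varepsilon\ge8\mu_m$, so it contains a cell of level $m$. Shrink each peak to the union of the cells of level $m$ which it contains. Enlarge each trough to the union of those which it meets. The intervals remain disjoint. Their masses change by at most $4\mu_m\le\varepsilon/2$, and their lengths change in the favourable direction. Hence

$$(-1)^{i-1}\big(F(I_i)-\lambda_i|I_i|\big)\ge\varepsilon/2 .$$

At most $\kappa$ of these intervals contain a cell of level $0$. We remove them by (F1) and renumber, keeping at least $k-\kappa$ peaks.

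*Step 2: one cell for each interval.* Split each remaining $I_i$ into maximal cells. There are at most two of each level $j\ge1$, and none of level $0$. Put $h_j=(b-1)\varepsilon b^{-j}/4$, so that $\sum_{j\ge1}2h_j=\varepsilon/2$. Then some cell $D_i\subset I_i$, of level $j=j_i$, satisfies

$$(-1)^{i-1}\big(F(D_i)-\lambda_i|D_i|\big)\ge h_j .$$

Since $F(D_i)\le2\mu_j$ and $h_j\le2\mu_j$,

$$(-1)^{i-1}\log\frac{\bar f(D_i)}{\lambda_i}\ge\log\Big(1+\frac{h_j}{2\mu_j}\Big)\ge\frac{h_j}{4\mu_j}\ge56\tau_j .$$

With $l=\max(j_i,j_{i+1})$, the ordering of the $\lambda_i$ now gives

$$(-1)^i\log\frac{\bar f(D_{i+1})}{\bar f(D_i)}\ge56\tau_l .\tag{6.1}$$

*Step 3: one comparison for each gap.* At most $\kappa$ of the gaps between consecutive $D_i$ contain a cell of level $0$. Split each of the other gaps into maximal cells. There are at most two of each level $1,\ldots,l$, and no others. Together with $D_i$ and $D_{i+1}$ they form a row of adjacent cells.

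Consider the comparisons of sign $(-1)^i$ between neighbours in this row. Their thresholds sum to at most

$$2\tau_l+4\sum_{j\le l}\tau_j\le14\tau_l .$$

By (6.1), one of them, say $w=(D,D',\sigma)$ of level $j$, has $\sigma\log(\bar f(D')/\bar f(D))\ge4\tau_j$. As $\max\{\bar f(D),\bar f(D')\}\ge\zeta/2$, we obtain

$$\theta_w\ge(1-e^{-4\tau_j})/2\ge\tau_j .$$

So $w$ is strong.

The comparisons found in this way are distinct pairs of neighbours in a single family of disjoint cells. They are therefore $\prec$-increasing. If no gap had been omitted they would show at least $2(k-\kappa)-3$ sign changes, and each omitted gap costs at most two. This leaves at least $2k-4\kappa-3\ge2k-6\kappa$. $\square$

6.4. *Proof of Lemma* 4.2. The definitions give

$$n_j\tau_j^2\mu_j=cK^2\,2^{22j/25}/\log\kappa.\tag{6.2}$$

Let $j>J$, so that $\log\kappa\le2^{3j/4}$. By (4.1) and Bernstein's inequality for Poisson sums, the probability that a given comparison is an error is at most

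$$\exp(-n_j\tau_j^2\mu_j/36)\le\exp(-c2^{j/8})\le C16^{-j}.$$

There are at most $2(2j+1)\kappa2^j$ comparisons of level $j$. The expected number of errors above level $J$ is thus at most $C\kappa4^{-J}\le C\kappa/(\log\kappa)^2$.

Let $j\le J$. For a Poisson process with intensity $\nu$ and a bounded complex function $h$, we have $\mathbb E\prod(1+h(x))=\exp\int h\,d\nu$. Therefore

$$\mathbb EZ_w(u)=e^{\mathrm iuy},\qquad\mathbb E|Z_w(u)|^2=e^{u^2v},$$

where

$$y=b^j\Big(\frac{\theta_w}{\tau_j}-\frac12\Big),\qquad v=\frac{b^{2j}}{n_j\tau_j^2}\int g_w^2\,dF .$$

By (4.1) and (6.2), $v\le v_j$. For $0\le u\le1$ the variance of $Z_w(u)$ is $e^{u^2v}-1\le u^2(e^v-1)$. This justifies the use of Fubini's theorem, and Minkowski's inequality gives $\operatorname{Var}Y_w\le(e^v-1)/\pi^2$.

By Fourier inversion,

$$p_w=\frac12+\frac1\pi\int_0^1\psi(u)\frac{\sin uy}u\,du=\mathbb P(\xi\le y).$$

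If $w$ is not true then $y\le-b^j/2$, and if $w$ is strong then $y\ge b^j/2$. The probability of an error is therefore at most $\mathbb P(\xi\ge b^j/2)\le Cb^{-50j}=C4^{-j}$. Summing over all comparisons gives $C\kappa$. $\square$

6.5. *Proof of Lemma* 4.3. Increasing sequences supported in disjoint cells can be concatenated, so $A_W\ge A_{W'}+A_{W''}$.

A comparison supported in $W$ is supported in $W'$ or in $W''$, unless its centre is their common endpoint. An increasing sequence contains at most one comparison with this centre. Hence $A_W\le A_{W'}+A_{W''}+2$, and $T_W\in\{0,1,2\}$. The same argument shows that the sum of the $A_W$ over the cells of level $0$ lies in $[A-2\kappa,A]$.

Since $A_W=0$ on level $m$, this sum is what $T$ would be without the indicators. On level $i$ the number of cells with $A_W\ge2^i$ is at most $\min(\kappa2^i,A2^{-i})$. These numbers sum over $i$ to at most $4\sqrt{\kappa A}$, and each such cell reduces $T$ by at most $2$. $\square$

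6.6. *Proof of Lemma* 4.4. The value of $T_W$ is determined by $\min(A_V,2^i)$ for $V=W,W',W''$. We compute each of these numbers in stages $p=1,\ldots,2^i+1$, considering only marked comparisons supported in $V$.

At stage $p$ we find, for each type, the first comparison which ends an increasing sequence of length $p$ with alternating signs, if there is one. For $p=1$ this is the first comparison of that type. For $p>1$, by transitivity, it is the first which follows some comparison of the opposite sign found at stage $p-1$. For $p\ge2$, something is found at stage $p$ exactly when $A_V\ge p-1$.

Each search within a type of level $j$ runs over at most $N=2^{j-i}$ candidates. By bisection it needs at most $j+1$ questions of the form "does this set contain a marked comparison?". Whatever the answers, at most $C(j+1)^22^i$ questions concern level $j$.

Questions above level $J$ are answered correctly. For $j\le J$ we answer at random, independently for different questions. If the set contains $s$ marked comparisons, the answer is "no" with probability

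$$Q(s)=\bigg(\frac{\mathrm{Ch}_r(1+(1-s)/N)}{\mathrm{Ch}_r(1+1/N)}\bigg)^2,\qquad r=\lceil2(j+1)\sqrt N\rceil ,$$

where $\mathrm{Ch}_r$ is the Chebyshev polynomial of degree $r$. We have $|\mathrm{Ch}_r|\le1$ on $[0,1]$, and

$$\mathrm{Ch}_r(1+1/N)\ge\tfrac12(1+N^{-1/2})^r\ge\tfrac12\,2^{r/\sqrt N}\ge\tfrac12\,4^{j+1}.$$

Hence $Q(0)=1$ and $0\le Q(s)\le16^{-j}$ for $1\le s\le N$. The probability that any answer is wrong is at most

$$\sum_{j>i}C(j+1)^22^i16^{-j}\le C4^{-i}.$$

Truncate the computed value of $T_W$ to $[0,2]$, and let $P_W$ be its expectation over the random answers. This gives (a).

The expectation is a sum, over sequences of answers, of constants times products of factors $Q(s)$ and $1-Q(s)$. Each $s$ is a sum of marks. So $P_W$ is a polynomial whose degree in the marks of level $j$ is at most $C(j+1)^32^{(i+j)/2}$.

Using $B_w^2=B_w$ we make it multilinear. The degree is then also at most $2(2j+1)2^{j-i}$, which bounds the number of variables of level $j$. The geometric mean of the two bounds, with weights $2/3$ and $1/3$, is at most $C(j+1)^32^{2j/3}$. This gives (b). $\square$

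6.7. *Proof of Theorem* 4.1. By Lemma 4.2 and Markov's inequality, there are at most $\kappa$ errors above level $J$, except with probability $C/(\log\kappa)^2$. Condition on a good grid and on marks above level $J$ with this property. All expectations below are conditional. Write $k=M_\varepsilon(F)$.

*The mean of $\hat T$.* Multilinearity and independence give $\mathbb EP_W(Y)=\mathbb EP_W(B)$. By Lemma 4.4(a),

$$|\mathbb E\hat T-\mathbb ET|\le\sum_i\kappa2^i\,C4^{-i}\le C\kappa .$$

Each error affects $A$ by at most $2$. Lemmas 4.1 and 4.2 therefore give

$$2k-C\kappa\le\mathbb EA\le2M(F)+C\kappa .$$

By Lemma 4.3,

$$\mathbb E\hat T\le2M(F)+C\kappa.\tag{6.3}$$

If $k\ge\kappa$, put $\eta=\sqrt{\kappa/k}\le1$. Lemma 4.3 and the inequality $8\sqrt{\kappa A}\le\eta A+16\kappa/\eta$ give $T\ge(1-\eta)A-18\sqrt{\kappa k}$. Hence

$$\mathbb E\hat T\ge2k-C\sqrt{\kappa k}.\tag{6.4}$$

*The variance of $\hat T$.* Terms from cells of level at least $J$ are constant. For any other cell, expand about the vector $p$ of means:

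$$P_W(Y)=\sum_S\partial_SP_W(p)\prod_{w\in S}(Y_w-p_w).$$

The terms are orthogonal. Only sets $S$ with at most $d_j$ members of level $j$, for each $j$, contribute.

By multilinearity, $0\le P_W\le2$ on the whole unit cube. The derivative $\partial_SP_W(p)$ is an alternating sum of $2^{|S|}$ values on this cube, so its modulus is at most $2^{|S|+1}$. There are at most $N_j=2(2j+1)2^j$ variables of level $j$. Lemma 4.2 now gives

$$\mathbb EP_W(Y)^2\le4\sum_S\prod_{w\in S}4\operatorname{Var}Y_w\le4\prod_{j\le J}\big((N_j+1)e^{v_j}\big)^{d_j}.$$

If $K$ is large enough, then

$$\sum_jd_jv_j\le CK^{-2}\log\kappa\sum_{j\ge0}(j+1)^32^{-2j/15}\le\tfrac14\log\kappa .$$

Moreover,

$$\sum_{j\le J}d_j\log(N_j+1)\le C(J+1)^42^{2J/3}\le C(\log\log\kappa)^4(\log\kappa)^{8/9}=o(\log\kappa).$$

A cell of level $0$ contains fewer than $2^J$ cells of level less than $J$. Its total contribution to $\hat T$ thus has variance at most $4^J\kappa^{1/4+o(1)}$, which is at most $\kappa^{1/2}$ for $\kappa\ge\kappa_0$. The $\kappa$ contributions are independent, so $\operatorname{Var}\hat T\le\kappa^{3/2}$.

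*Conclusion.* By Chebyshev's inequality, $|\hat T-\mathbb E\hat T|\le\kappa$ except with probability $\kappa^{-1/2}$. On this event (6.3) gives $L_\kappa\le M(F)$ if $C_1$ is large. If $k\ge\kappa$, then (6.4) gives $L_\kappa\ge k-C\sqrt{\kappa k}$. For $k<\kappa$ this inequality is trivial.

The exceptional probabilities sum to at most

$$n^{-1}+e^{-cn}+C(\log\kappa)^{-2}+\kappa^{-1/2}\le C(\log\kappa)^{-2}.\qquad\square$$

6.8. *Proof of Theorem* 5.1. Put

$$\ell=\lceil2\log2k\rceil,\qquad R=(\ell/e^3)^{1/2},\qquad s=5\varepsilon\sqrt{kn},\qquad\delta=s\ell/R .$$

Then $\delta\le C\varepsilon\sqrt{kn\log k}$. We choose $c$ so that $\delta\le1/4$, which also gives $s\le R/2$.

*Two priors.* For a polynomial $q$ of degree at most $\ell$, Bernstein's inequality gives $|q'|\le(2\ell/R)\sup_{[-R,R]}|q|$ on $[-R/2,R/2]$. Hence

$$|q(s)-q(0)|\le2\delta\sup_{[-R,R]}|q| .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho$ on $[-R,R]$, of total variation at most $2\delta$, with $\int q\,d\rho=q(s)-q(0)$ for all such $q$. Taking $q=1$ shows that $\rho^+$ and $\rho^-$ have the same mass $\delta'\le\delta$.

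Writing $\Delta_x$ for the unit mass at $x$, put

$$\nu_0=\frac{\Delta_0+\rho^+}{1+\delta'},\qquad\nu_1=\frac{\Delta_s+\rho^-}{1+\delta'} .$$

These probability measures have the same moments up to order $\ell$.

*The test bed.* Divide $[0,1]$ into $2k$ equal blocks. On block $i$ let the density be $1-\vartheta_i\sqrt{k/n}$ on the left half and $1+\vartheta_i\sqrt{k/n}$ on the right half. It is nonnegative for $|\vartheta_i|\le R$, because $R^2\le\log k$. Let the $\vartheta_i$ be independent, with common law $\nu_0$ or $\nu_1$.

Under $\nu_0$, the number $N$ of nonzero $\vartheta_i$ has mean at most $2k\delta$, and $M(F)\le3N+1$ by (F2). Since $L$ is honest, the probability of $L>1+tk$ under this mixture is at most $1-\alpha+6\delta/t$.

Under $\nu_1$, at least $k$ of the $\vartheta_i$ equal $s$, except with probability $2\delta$. The halves of such a block have masses differing from $1/(4k)$ by $s/(4\sqrt{kn})>\varepsilon$. On this event $F\in\mathcal F(k,\varepsilon)$.

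*The distance between the mixtures.* First take a Poisson sample of mean size $2n$, so that the blocks are independent. On one block, the likelihood ratios with respect to $\vartheta=0$ satisfy $\mathbb E_0\Lambda_\vartheta\Lambda_{\vartheta'}=e^{\vartheta\vartheta'}$. The squared $L^2$ distance between the two mixed likelihood ratios is therefore

$$\sum_{r>\ell}\frac1{r!}\Big(\int\vartheta^r\,d(\nu_0-\nu_1)\Big)^2\le4\sum_{r>\ell}\Big(\frac{eR^2}r\Big)^r\le4e^{-2\ell}.$$

The total variation distance is thus at most $e^{-\ell}$ for one block, and at most $2ke^{-\ell}\le1/(2k)$ for all blocks together.

The size of the Poisson sample is independent of the $\vartheta_i$ and of the observations, and it is at least $n$ with probability at least $1/2$. Hence the distance between the mixtures for samples of size $n$ is at most $1/k$.

Under the mixture $\nu_1$, conditioned on $F\in\mathcal F(k,\varepsilon)$, the probability of $L>1+tk$ is therefore at most

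$$1-\alpha+6\delta/t+1/k+2\delta .$$

The infimum over $\mathcal F(k,\varepsilon)$ is no larger. $\square$

6.9. *Proof of Theorem* 5.2. Part (a) follows from Theorem 3.1, since $1/(n\varepsilon^2)=o(k)$. Parts (b) and (d) follow from Theorems 3.2 and 5.1 with $t=\gamma/2$. In (b), note that $kn\varepsilon^2\to0$ and $k\le n$ imply $k\varepsilon\to0$.

For (c), put $\omega=kn\varepsilon^2\log k$, and let $\kappa$ be the largest power of $2$ not exceeding $\max(\sqrt k,k/\sqrt\omega)$. Then $\kappa\to\infty$, $\kappa=o(k)$ and $\kappa n\varepsilon^2\log\kappa\to\infty$. Eventually $K(\kappa n\log\kappa)^{-1/2}\le\varepsilon$. Theorem 4.1 then gives

$$L^*\ge L_\kappa\ge\big(1-C\sqrt{\kappa/k}\,\big)k$$

with probability tending to one, uniformly over $\mathcal F(k,\varepsilon)$. $\square$
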